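\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,theorem,geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\newtheorem{lemma}{Lemma}
{\theorembodyfont{\upshape}\newtheorem{assumption}{Assumption}}

\begin{document}
\title{Short Proofs for the Indirect Maximum Entropy Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The indirect maximum entropy bandwidth of \citet{ory} rests on three results: the leave-one-out kernel estimates of a distribution function are supported on a permutohedron, their moments have an explicit expansion, and the marginal density of the uniform distribution on that permutohedron is proportional to the volume of another permutohedron. This note proves all three from first principles. The geometry comes from a single application of the separating hyperplane theorem, without majorisation, dissections of zonotopes or the enumeration of trees.

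A separate argument proves the conjecture of the same paper on the limit of the marginal density and its moments, with explicit constants.
\end{abstract}

\section{Introduction}
Consider a random sample $X_1,\ldots,X_n$, $n\geq2$, from a distribution function (d.f.) $F$ with density $f$, and a symmetric kernel $k$ with d.f.\ $K$. The leave-one-out estimates of $F$ at the sample points are
\begin{equation*}
V_i(b)=\frac{1}{n-1}\sum_{j\neq i}K\left(\frac{X_i-X_j}{b}\right),\qquad i=1,\ldots,n,
\end{equation*}
where $b\geq0$ is the bandwidth and $K(t/0)$ is read as $\mathbf{1}\{t\geq0\}$. \citet{ory} selects $b$ by bringing the distribution of $V(b)=(V_1(b),\ldots,V_n(b))$ close to the uniform distribution on a permutohedron. The main results of that paper are stated as three lemmas rather than one theorem. They are Lemmas \ref{L:support}--\ref{L:marginal} below, with the same numbering.

The original proofs import their geometry. The support is obtained from the description of the permutohedron as a projection of a cube \citep[Sec.~7.3]{ziegler}. This shows that $V(b)$ lies in the permutohedron, but not that it fills it. The closest result in the latter direction is that of \citet{joe} on paired comparisons, where $K$ is logistic. \citet{ak} prove it, and note an extension to the Cauchy d.f., using the theorem of \citet{moon}, a constrained entropy maximisation, and a transitivity lemma to exclude boundary solutions.

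The marginal density requires the sections of the permutohedron and its volume. \citet{ory} obtains the sections from a theorem of \citet{gg}; they also follow from the inequalities of \citet{rado}, cf.\ \citet{liu}. The volume $n^{n-2}$ is usually found by dissecting the polytope into parallelepipeds \citep{shephard} and counting these with Cayley's formula \citep[see][Sec.~2]{postnikov}. Another known route is to recognise the permutohedron as the Voronoi cell of a lattice \citep[Ch.~21]{cs}. \citet[Thm.~3.5]{vallentin} proves a more general identification of this kind from a theorem of the alternative for elementary vectors, and \citet{dp} use space tilings to compare the volume of a zonotope with a determinant.

Here all of the geometry is read off from the test \eqref{E:test} for membership of a convex hull. That $V(b)$ passes the test says only that an average of two numbers does not exceed the larger. That it fills the permutohedron follows from one unconstrained minimisation. A section is found by repeating one coordinate of the test vector, and the Voronoi property by noting that $|m|\leq m^2$ for integers, with equality at $0$ and $\pm1$. The moments need only a conditional mean and variance.

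The test and the lattice are classical, and so is the fact that the gradient of an expected maximum is a vector of choice probabilities \citep{mcfadden}. In the logistic case the minimisation is a penalised dual of Joe's entropy problem. The contribution is a route through these ideas on which none of the theorems quoted above is needed. For the moments the saving is smaller: conditioning on $X_1$ is retained from the original proof, the $r$-fold sum is removed, and the remainders are shown to be uniform.

Section \ref{S:main} states the results and Section \ref{S:concl} concludes. Appendix \ref{A:proofs} contains the complete proofs of Lemmas \ref{L:support}--\ref{L:marginal}. Appendix \ref{A:limit}, on which they do not depend, proves the conjecture of \citet{ory}.

\medskip
\noindent\textbf{Notation}.\; $P_n(a)$ is the convex hull of the permutations of $a\in\R^n$, $\cP_n=P_n(n-1,\ldots,1,0)$, and $\Pi_n=\cP_n/(n-1)$. The coordinates of $w$ in decreasing order are $w_{[1]}\geq\cdots\geq w_{[n]}$. The standard basis is $e_1,\ldots,e_n$, and $\iota=\sum_ie_i$. For a subset of $\R^n$ on which $\sum_ix_i$ is constant, $\Vol_{n-1}$ is Lebesgue measure after the last coordinate is dropped; a point has $\Vol_0=1$.

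\section{Main results}\label{S:main}
\subsection{Assumptions}
\begin{assumption}\label{As:f}
(a) The $X_i$ are independent with a common bounded density $f$. (b) $f^{(4)}$ exists, is continuous, and belongs to $L^2(\R)$.
\end{assumption}
\begin{assumption}\label{As:k}
(a) $k$ is a bounded, even probability density with $\mu_2(k)=\int z^2k(z)dz<\infty$. (b) $\int z^4k(z)dz<\infty$.
\end{assumption}
These are the conditions of \citet{ory}. The constant $\psi_{2,1}(K)=2\int zK(z)k(z)dz$ is then finite. The further condition $nb\to\infty$ imposed there will not be used.

\subsection{The leave-one-out estimates}
\begin{lemma}\label{L:support}
Under Assumptions \ref{As:f}(a) and \ref{As:k}(a), the support of the estimates $V(b)$, $b\geq0$, is $\Pi_n$: it is the smallest closed set that contains $V(b)$ almost surely for every $b\geq0$. If $F$ is strictly increasing on $\R$, then $\Pi_n$ is also the support of $V(b)$ for each single $b>0$.\hfill$\square$
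\end{lemma}
The original statement does not say whether $b$ is fixed. For a fixed $b$ some restriction is unavoidable. Indeed, $V(0)$ is almost surely a vertex of $\Pi_n$, and if $f$ is uniform on $[0,1]$ and $k$ is Gaussian, then $V_i(b)\leq K(1/b)<1$ for $b>0$.

\begin{lemma}\label{L:moments}
Under Assumptions \ref{As:f} and \ref{As:k}, for each integer $r\geq2$ and each $j$, as $n\to\infty$ and $b\to0$,
\begin{equation*}\begin{split}
\E V_j^r={}&\frac1{r+1}-\frac12\mu_2(k)\xi_{2,r}(F)b^2+\frac{r-1}{2(r+1)}n^{-1}-\psi_{2,1}(K)\xi_{1,r}(F)bn^{-1}\\
&+O\bigl(\max(b^2n^{-1},b^4,n^{-2})\bigr),
\end{split}\end{equation*}
where $\xi_{i,r}(F)=\binom r2\int F^{r-2}f^{i+1}$ satisfies $0<\xi_{i,r}(F)\leq\frac r2(\sup f)^i$, $i=1,2$.\hfill$\square$
\end{lemma}

\subsection{The indirect maximum entropy bandwidth}
The bandwidth is chosen by matching the distribution of the $V_i(b)$ to the following density.

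\begin{lemma}\label{L:marginal}
Every coordinate of a uniformly distributed point of $\Pi_n$ has the density
\begin{equation*}
l_n(u)=\frac{n-1}{n^{n-2}}\Vol_{n-2}\bigl(P_{n-1}(n-1,\ldots,j+1,\;2j-1-(n-1)u,\;j-2,\ldots,0)\bigr)
\end{equation*}
for $j-1\leq(n-1)u\leq j$, $j=1,\ldots,n-1$. In particular, $l_n(0)=l_n(1)=(1-1/n)^{n-2}$.\hfill$\square$
\end{lemma}

\subsection{Remarks on asymptotic behaviour}
The next result is Conjecture 1 of \citet{ory}, with the constants identified and the remainder sharpened.

\begin{lemma}\label{L:limit}
As $n\to\infty$, (a) $l_n(u)\to1$ for every $u\in(0,1)$, and (b) for each integer $m\geq2$,
\begin{equation*}
\int_0^1u^ml_n(u)du=\frac1{m+1}-\gamma_mn^{-1/2}+O(n^{-1}),\qquad
\gamma_m=\frac{2\sqrt2}{3}\,\frac{m(m-1)\Gamma(m+\frac12)}{(m+2)!}.\tag*{$\square$}
\end{equation*}
\end{lemma}
For example, $\gamma_2=\sqrt{2\pi}/24$. At $n=10^6$ the approximation $1/12-\gamma_2n^{-1/2}$ to the variance is $0.08323$, which is the simulated value tabulated by \citet{ory}. By Lemmas \ref{L:moments} and \ref{L:limit}, any sequence $b\to0$ that equates the $m$th moments of $V_1$ and $l_n$ satisfies $b\sim[2\gamma_m/(\mu_2(k)\xi_{2,m}(F))]^{1/2}n^{-1/4}$.

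\section{Concluding remarks}\label{S:concl}
The only property of the permutohedron needed for Lemmas \ref{L:support} and \ref{L:marginal} is that a linear function is maximised over it by sorting. Lemma \ref{L:limit} confirms, for matching of population moments, the anticipated order $n^{-1/4}$ of the bandwidth. The sampling behaviour of the bandwidth estimators and the auxiliary cross-validation results of \citet[App.~B]{ory} are not treated here.

\section*{Appendices}
\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{A:proofs}
Let $a_1\geq\cdots\geq a_n$. Among the permutations of $a$, the one ordered like $w$ has the largest inner product with $w$. A point outside a polytope is separated from it by a hyperplane, so
\begin{equation}\label{E:test}
x\in P_n(a)\iff\ip wx\leq\sum_ia_iw_{[i]}\quad\text{for all }w\in\R^n.
\end{equation}
For $a_i=n-i$ this reads
\begin{equation}\label{E:max}
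x\in\cP_n\iff\ip wx\leq\sum_{i<j}\max(w_i,w_j)\quad\text{for all }w\in\R^n.
\end{equation}
Below, $Z$ and $Z'$ have density $k$ and are independent of each other and of the sample.

\medskip
\noindent\textbf{Proof of Lemma \ref{L:support}}.
The numbers $\kappa_{ij}=K((X_i-X_j)/b)\geq0$, $i\neq j$, satisfy $\kappa_{ij}+\kappa_{ji}=1$ (almost surely, if $b=0$). Hence
\begin{equation*}
\ip{w}{(n-1)V(b)}=\sum_{i<j}(\kappa_{ij}w_i+\kappa_{ji}w_j)\leq\sum_{i<j}\max(w_i,w_j),
\end{equation*}
and $V(b)\in\Pi_n$ by \eqref{E:max}.

For the converse, let $\Phi(x)=\sum_{i<j}\E\max(x_i,x_j+Z)$. Differentiation under the expectation shows that its gradient is the continuous map $s$ with $s_i(x)=\sum_{j\neq i}K(x_i-x_j)$. If $q\in\cP_n$, then $\Phi(x)\geq\sum_{i<j}\max(x_i,x_j)\geq\ip qx$ by Jensen's inequality and \eqref{E:max}. So for $\epsilon>0$ the function $\Phi(x)-\ip qx+\epsilon\|x\|^2$ attains its minimum at some $x_\epsilon$, where $\epsilon\|x_\epsilon\|^2\leq\Phi(0)$. Its gradient vanishes there, giving
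\begin{equation*}
\|s(x_\epsilon)-q\|=2\epsilon\|x_\epsilon\|\leq2\sqrt{\epsilon\Phi(0)}\to0\qquad(\epsilon\to0).
\end{equation*}
Thus for any open set $G\ni q$, the open set $s^{-1}(G)$ contains a nonempty bounded box $\prod_i(\alpha_i,\beta_i)$. Since $(n-1)V(b)=s((X-c\iota)/b)$ for all $c\in\R$ and $b>0$,
\begin{equation*}
\Pr\{(n-1)V(b)\in G\}\geq\prod_i\bigl[F(c+b\beta_i)-F(c+b\alpha_i)\bigr].
\end{equation*}
If $F$ is strictly increasing, this is positive for every $b>0$. In general $F'=f$ almost everywhere, so $c$ can be chosen with $F'(c)>0$, and the product is positive for all small $b$.\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma \ref{L:moments}}.
For $0\leq t\leq1$, the Taylor polynomial $\sum_{i=0}^3f^{(i)}(x)t^i/i!$ differs from $f(x+t)$ by at most $\int_x^{x+1}|f^{(4)}|\leq\|f^{(4)}\|_2$. These cubics are therefore bounded on $[0,1]$ uniformly in $x$, and so are their coefficients. Thus $f'$, $f''$ and $f'''$ are bounded, which makes all remainders below uniform in $x$.

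Given $X_1=x$, $V_1$ is the average of $n-1$ independent copies of $Y=K((x-X_2)/b)\in[0,1]$. Now $K$ is the d.f.\ of $Z$, and $K^2$ is the d.f.\ of $\max(Z,Z')$, which has mean $\psi_{2,1}$ and finite variance. With $F,f,f'$ evaluated at $x$, Taylor's formula gives
\begin{align*}
\theta&:=\E Y=\E F(x-bZ)=F+\tfrac12\mu_2b^2f'+O(b^4),\\
\Var Y&=\E F(x-b\max(Z,Z'))-\theta^2=F(1-F)-\psi_{2,1}bf+O(b^2).
\end{align*}
The third and fourth central moments of the average are $O(n^{-2})$. Expanding $v^r$ about $\theta$ therefore yields
\begin{align*}
\E[V_1^r\mid X_1=x]&=\theta^r+\tbinom r2n^{-1}\theta^{r-2}\Var Y+O(n^{-2})\\
&=F^r+\tfrac r2\mu_2b^2F^{r-1}f'+\tbinom r2n^{-1}F^{r-2}\bigl[F(1-F)-\psi_{2,1}bf\bigr]+O\bigl((b^2+n^{-1})^2\bigr).
\end{align*}
Integrate against $f$, using $\int F^if=1/(i+1)$ and, by parts, $r\int F^{r-1}f'f=-\xi_{2,r}$. There is no boundary term because $f$, being Lipschitz and integrable, vanishes at infinity. This gives the expansion. The bounds on $\xi_{i,r}$ follow from $\binom r2\int F^{r-2}f=r/2$.\hfill$\blacksquare$

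\medskip
\noindent\textbf{Proof of Lemma \ref{L:marginal}}.
\emph{Sections.} Let $t\in[j-1,j]$. In $(n-1,\ldots,0)$ replace the entries $j$ and $j-1$, which occupy positions $h=n-j$ and $h+1$, by the single entry $2j-1-t$. Call the resulting decreasing vector $a$. Then
\begin{equation}\label{E:section}
\{y:(t,y)\in\cP_n\}=P_{n-1}(a).
\end{equation}
Indeed, the left side contains $a$, because $(t,2j-1-t)$ lies between $(j,j-1)$ and $(j-1,j)$. Being convex and invariant under permutations, it contains $P_{n-1}(a)$. Conversely, let $(t,y)\in\cP_n$ and $w\in\R^{n-1}$, and apply \eqref{E:test} with the test vector $(w_{[h]},w)$. The two copies of $w_{[h]}$ receive the weights $j$ and $j-1$, whose sum is $t+a_h$, so
\begin{equation*}
tw_{[h]}+\ip wy\leq tw_{[h]}+\sum_ia_iw_{[i]}.
\end{equation*}
Hence $y\in P_{n-1}(a)$ by \eqref{E:test}.

\emph{Volume.} The translate $C=\cP_n-\frac{n-1}2\iota$ lies in $H=\{x:\sum_ix_i=0\}$. For $x\in H$,
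\begin{align}
x\in C&\iff\ip wx\leq\tfrac12\sum_{i<j}|w_i-w_j|\quad\text{for all }w\in\R^n\label{E:abs}\\
&\iff\ip zx\leq\tfrac12\sum_{i<j}(z_i-z_j)^2\quad\text{for all }z\in\Z^n.\label{E:square}
\end{align}
Here \eqref{E:abs} restates \eqref{E:max}, and it implies \eqref{E:square} because $|m|\leq m^2$ for integers. To go back, add a multiple of $\iota$ to $w$ to make it non-negative, which changes neither side of \eqref{E:abs}. Then take $z_i=\mathbf1\{w_i>\tau\}$ in \eqref{E:square} and integrate over $\tau>0$.

The vectors $\lambda=nz-\ip z\iota\iota$, $z\in\Z^n$, form a lattice in $H$ with basis $ne_i-\iota$, $i<n$. Since $\ip\lambda x=n\ip zx$ and $\|\lambda\|^2=n\sum_{i<j}(z_i-z_j)^2$, condition \eqref{E:square} says that $\|x\|\leq\|x-\lambda\|$ for every $\lambda$. Almost every point of $H$ has exactly one nearest lattice point, so the translates $C+\lambda$ tile $H$ up to a null set. So do the translates of the parallelepiped $D$ spanned by the basis. Both volumes thus equal $\sum_\lambda\Vol_{n-1}(C\cap(D+\lambda))$, and
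\begin{equation}\label{E:volume}
\Vol_{n-1}(\cP_n)=\Vol_{n-1}(D)=\det(nI-J)=n^{n-2},
\end{equation}
where $J$ is the $(n-1)\times(n-1)$ matrix of ones, with eigenvalues $n-1,0,\ldots,0$.

By Fubini's theorem and symmetry, each coordinate of a uniform point of $\cP_n$ has density $\Vol_{n-2}(P_{n-1}(a))/n^{n-2}$ at $t$. Putting $t=(n-1)u$ gives $l_n$. At $u=0$ and $u=1$ the section \eqref{E:section} is a translate of $\cP_{n-1}$, so $l_n(0)=l_n(1)=(n-1)(n-1)^{n-3}/n^{n-2}$.\hfill$\blacksquare$

\section{Limiting behaviour of the marginal density}\label{A:limit}
\subsection{A representation by random trees}
Choose a tree on $\{1,\ldots,n\}$ uniformly at random and delete the vertex $n$. Let $n_1\geq\cdots\geq n_d$ be the sizes of the remaining components. Put $S_n=\sum_in_iU_i$, with $S_1=0$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the tree.

\begin{lemma}\label{L:tree}
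For $n\geq2$, $S_n/(n-1)$ has density $l_n$.\hfill$\square$
\end{lemma}

\noindent\textbf{Proof}. The argument is the usual deletion--contraction for zonotopes \citep[cf.][]{shephard}, with an integrand carried along. By \eqref{E:max}, $\cP_n$ is the Minkowski sum of the segments $[e_i,e_j]$, $i<j$. Dropping the last coordinate and translating maps $x\in\cP_n$ to a point $y$ of
\begin{equation*}
B=[0,1]^{n-1}+\sum_{i<j<n}[0,e_i-e_j]
\end{equation*}
whose coordinate sum is $\sigma(y)=n-1-x_n$.

Let $\pi$ merge the coordinates $y_i,y_j$ into their sum. The map $y\mapsto(y_i,\pi y)$ preserves volume, and adding $[0,e_i-e_j]$ to a compact convex set $Q$ lengthens each nonempty fibre of $\pi$ by one. As $\sigma$ is constant on the fibres, for bounded measurable $g$,
\begin{equation*}
\int_{Q+[0,e_i-e_j]}g(\sigma)=\int_Qg(\sigma)+\int_{\pi Q}g(\sigma).
\end{equation*}
The map $\pi$ takes a box to a box, adding two side lengths. It takes each remaining segment to one of the same form, or to $\{0\}$ once its two indices have been merged. Removing the segments of $B$ in turn therefore leaves one term for each forest on $\{1,\ldots,n-1\}$, namely the integral over the box whose sides are the component sizes:
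\begin{equation*}
\int_Bg(\sigma)=\sum_{\text{forests}}n_1\cdots n_d\,\E g\Bigl(\sum_in_iU_i\Bigr).
\end{equation*}
Each forest arises from exactly $n_1\cdots n_d$ trees. Thus $n-1-x_n$ has the law of $S_n$ when $x$ is uniform on $\cP_n$, and so does $x_n$ because that law is symmetric. Taking $g=1$ in the last display and using \eqref{E:volume} also shows that there are $n^{n-2}$ trees.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{L:limit}}
Two published facts about generating functions are used. Write $y=1-ez$.
\begin{enumerate}
\item[(i)] The series $T(z)=\sum_{\nu\geq1}\nu^{\nu-1}z^\nu/\nu!$ satisfies $T=ze^T$ and extends analytically to $\mathbb{C}\setminus[1/e,\infty)$. Near $1/e$ it is a convergent power series in $y^{1/2}$ beginning with $1-\sqrt2y^{1/2}$ \citep{corless}.
\item[(ii)] If a function is analytic in that slit plane and is $O(|y|^{-\alpha})$ as $y\to0$, then its $n$th Taylor coefficient is $O(e^nn^{\alpha-1})$ \citep[Thm.~VI.3]{fs}.
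\end{enumerate}

\noindent\emph{Part (b).} Let $A_0=T-1$ and $A_j=(z\,d/dz)^jT/(j+1)!$ for $j\geq1$. Deleting the vertex $n$ leaves a set of rooted trees, so the exponential formula gives the formal identity
\begin{equation}\label{E:gf}
\sum_{n\geq1}\frac{n^{n-1}z^n}{n!}\E e^{tS_n}
=z\exp\Bigl(\sum_{\nu\geq1}\frac{\nu^{\nu-1}z^\nu}{\nu!}\,\frac{e^{t\nu}-1}{t\nu}\Bigr)
=(1+A_0)\exp\Bigl(\sum_{j\geq1}A_jt^j\Bigr).
\end{equation}
Define $c_j$ by $(1-v)^{3/2}=\sum_jc_jv^j$. Since $z\,d/dz=-(1-y)\,d/dy$, fact (i) gives
\begin{equation*}
A_j=\tfrac{2\sqrt2}3c_{j+1}y^{1/2-j}+O(|y|^{1-j}),\qquad j\geq0.
\end{equation*}
A product of three or more $A_j$ with indices summing to $m$ is thus $O(|y|^{3/2-m})$. Moreover, the coefficient of $v^{m+2}$ in $((1-v)^{3/2}-1)^2$ is $\sum_{j=0}^mc_{j+1}c_{m-j+1}=-2c_{m+2}$ for $m\geq2$. The coefficient of $t^m$ in \eqref{E:gf} is therefore
\begin{equation*}
A_m+\tfrac12\sum_{j=0}^mA_jA_{m-j}+O(|y|^{3/2-m})=A_m-\tfrac89c_{m+2}y^{1-m}+O(|y|^{3/2-m}).
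\end{equation*}
The coefficients of $z^n$ in $A_m$ and $y^{1-m}$ are $n^{n-1+m}/(n!(m+1)!)$ and $e^n\binom{n+m-2}{m-2}$. By (ii) and Stirling's formula,
\begin{equation*}
\E S_n^m=\frac{n^m}{m+1}-\tfrac89\sqrt{2\pi}\,m(m-1)c_{m+2}\,n^{m-1/2}+O(n^{m-1}).
\end{equation*}
Divide by $(n-1)^m$ and substitute $c_{m+2}=3\Gamma(m+\frac12)/(4\sqrt\pi\,(m+2)!)$.

\medskip
\noindent\emph{Part (a).} Let $p_i=n_i/(n-1)$. By part (b),
\begin{equation*}
1\geq\E p_1\geq\E\sum_ip_i^2=12\Var\bigl(S_n/(n-1)\bigr)\to1,
\end{equation*}
so $p_1\to1$ in probability. Given the tree, the density of $\sum_ip_iU_i$ is at most $1/p_1\leq d$, and it equals $1/p_1$ on $(1-p_1,p_1)$. At a fixed $u\in(0,1)$ it therefore tends to one in probability. By the Pr\"ufer code, $d-1$ is binomial with parameters $n-2$ and $1/n$, so $\E d^2$ is bounded and the convergence also holds in mean. The mean is $l_n(u)$ by Lemma \ref{L:tree}, both being continuous on $(0,1)$.\hfill$\blacksquare$

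\end{document}
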